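# INTRINSIC DIMENSION AS A HÖLDER NORM: WHAT A GAUSSIAN CHART CAN TRAIN IN FEWER STEPS THAN COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The intrinsic dimension of a task is measured by training $p$ weights through $d$ coordinates and a frozen random map, a *chart*. Its geometric theory asks whether the chart contains a solution. We determine what training can find there, for a dense Gaussian chart, a bounded latent and an arbitrary $\Lambda$-Lipschitz loss. Over all optimizers that use the chart through $T$ forward and backward products, the best expected loss is the value of one control problem: steer a Brownian motion in weight space by an adapted path whose squared $\frac12$-Hölder norm is at most $d$. The error is $O(\Lambda\sqrt{d/T}+\Lambda\sqrt{T\log p})$, which is negligible on the natural scale $\Lambda\sqrt d$ when $1\ll T\ll d/\log p$. The loss need not be convex or separable, and the optimizer need not be stable. We give two applications. First, a chart can approximately reproduce a full-space training map once $d$ exceeds the mean square of its displacement and of that displacement's Jacobian, provided the Jacobian's operator norm is small against $\sqrt d$. Second, for a scalar output of a wide multilinear network, we solve the control problem in terms of the network's functional orders. There, linearization predicts the trained optimum exactly when the mean order is at most one.

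## 1 INTRODUCTION

A network trained through a thousand random coordinates misses its target. The chart may contain no solution. It may contain one that a better optimizer would find. Or it may contain solutions that no optimizer can find in the steps available. An intrinsic-dimension measurement (Li et al., 2018; Aghajanyan et al., 2021) records the same failure in all three cases.

Anonymous (2027) show why the distinction matters. An operation that multiplies generated tensors has a gradient that vanishes near a zero base point as an integer power of the latent scale, its *functional order*. This slows training even though the initial scale has no effect on which weights are reachable. Their analysis bounds the motion of particular optimizers near the origin. It leaves open what an order costs in latent dimension, and whether another optimizer could avoid the cost.

Both questions need the threshold of the best optimizer. We compute it for every Lipschitz loss at once. Let $B$ be a Brownian motion in weight space, so that $B_1$ is a random initialization. Training a unit latent in a Gaussian chart of dimension $d$ is equivalent, up to an explicit error, to choosing the weights $B_1+V_1$, where the path $V$ starts at zero, cannot see the future of $B$, and obeys

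$$\|V_t-V_s\|^2\le d\,|t-s|. \tag{1}$$

The chart no longer appears. The architecture, data and base point enter only through the loss at the endpoint.

The result has three limits. The chart is dense and Gaussian with one latent, so the per-layer cosine charts of Anonymous (2027) are not covered. The lower bound is informative for $T\ll d/\log p$, and some restriction is necessary, since it fails at $T=d$. Finally, we count uses of the chart and not other computation, so the optimal procedure for a general loss need not be efficient. Our contributions are:

- **We characterize trained intrinsic dimension.** For every Lipschitz loss, upper and lower bounds match the control problem (1), with the sharp constant and a finite-size error (Theorem 1).
- **We bound it using ordinary training.** Two statistics of a locally Lipschitz full-space training map give a budget at which a chart approximates that map's output (Theorem 2).
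- **We convert functional order into budget.** For a scalar output of a wide multilinear network, the curve of gradient norm against latent scale determines the trained optimum. At high order this optimum is far below what the chart contains (Theorem 3).

## 2 RELATED WORK

**Low-dimensional training subspaces.** Larsen et al. (2022) bound the dimension at which a random subspace meets a sublevel set, using Gordon (1988). For convex cones the transition is known exactly (Amelunxen et al., 2014), and Cheng et al. (2026) derive a predictor for quadratic losses. These results concern the existence of a solution. Ours concern finding it, and need no convex or quadratic model.

**Algorithmic thresholds.** The closest work is on projection pursuit and perceptrons. Montanari & Zhou (2024) describe by stochastic control the empirical distributions of the entries of $Gz$ that a message-passing algorithm can produce from a Gaussian matrix $G$. Huang, Sellke & Sun (2026) characterize those attainable by all algorithms with dimension-free Lipschitz dependence on $G$. Both take $p$ proportional to $d$ and treat objectives that see the entries through their empirical distribution. A network loss has no such symmetry, and typically $p\gg d$. We remove both restrictions. Our lower bound limits the number of matrix–vector products instead of assuming stability, so it complements that of Huang, Sellke & Sun. We do not prove that the two control problems agree where both apply.

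**Incremental optimization.** Growing a solution from the origin by orthogonal increments is due to Subag (2021) and Montanari (2019). Our optimizer combines that idea with the bidiagonalization of Golub & Kahan (1965). The integral in Theorem 3 is the algorithmic threshold of spherical spin glasses (Subag, 2021; Huang & Sellke, 2025), and its equality case is the trivialization condition discussed by Fyodorov (2015). What is new in that theorem is its derivation for generated networks and arbitrary few-step optimizers.

**Adaptive queries to a Gaussian matrix.** Gaussian conditioning is standard (Bolthausen, 2014). It underlies non-separable and non-asymptotic analyses of given message-passing iterations (Berthier et al., 2020; Li & Wei, 2022), and lower bounds for a fixed number of separable first-order steps (Celentano et al., 2020). Simchowitz et al. (2018) prove lower bounds for unrestricted matrix–vector queries in eigenvector problems. We add the Hölder description of what such queries can achieve, and a selection argument that takes the place of state evolution.

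## 3 THEORY

We define the two problems (Section 3.1), identify their values (Section 3.2), and give the applications (Sections 3.3 and 3.4). Proofs are in Appendix A. Vector norms are Euclidean, $g$ is a standard Gaussian vector in $\mathbb R^p$, and $C,c>0$ are universal constants unless stated otherwise.

### 3.1 From reachable weights to trainable weights

Let $G\in\mathbb R^{p\times d}$ have independent $N(0,1)$ entries. The chart is $z\mapsto\theta_0+\Sigma Gz$, with a fixed base point $\theta_0$ and a fixed matrix $\Sigma$, for instance a diagonal of layer scales. We absorb both into the loss $\mathcal L$ by writing

$$\ell(x)=\mathcal L(\theta_0+\Sigma x).$$

Training minimizes $\ell(Gz)$. For a fixed unit latent, $Gz$ is standard Gaussian. The final latent norm must lie in a nonempty set $I\subseteq[0,1]$. Thus $I=\{1\}$ fixes the norm, and $I=[0,1]$ covers any bounded latent after rescaling $\Sigma$.

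**Definition 1 (Optimizer).** A *$T$-step optimizer* is a randomized measurable procedure that learns about $G$ only through $T$ rounds. Each round is one product $Gv$ followed by one product $G^\top u$, with $u,v$ chosen adaptively. It outputs $z$ with $\|z\|\in I$. It may know $\ell$ completely and use unlimited computation. Write $\operatorname{Opt}_T(d)$ for the infimum of $\mathbb E\,\ell(Gz)$ over such procedures.

Generating the weights is one product $Gv$, and pulling back a gradient is one product $G^\top u$. The definition therefore includes $T$ steps of SGD or Adam, with any initialization, schedule or auxiliary loss.

**Definition 2 (Steering value).** Let $(B_t)_{t\in[0,1]}$ be a standard Brownian motion in $\mathbb R^p$ with respect to some filtration $(\mathcal F_t)$. A *control* is an adapted continuous process $V$ with $V_0=0$. Its *budget* is the least $d$ for which (1) holds almost surely for all $s,t$. Set

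$$\operatorname{Val}(d)=\inf\big\{\mathbb E\,\ell\big(\rho(B_1+V_1)\big):\ \rho\in I,\ V\text{ has budget at most }d\big\}. \tag{2}$$

The infimum also ranges over filtrations, so controls may be randomized.

### 3.2 Steering: the loss an optimizer can reach

**Theorem 1 (Steering rule).** Let $\ell$ be $\Lambda$-Lipschitz and $2\le T<d\le p$. Then

$$\operatorname{Val}(d)-C\Lambda\sqrt{T\log p}\ \le\ \operatorname{Opt}_T(d)\ \le\ \operatorname{Val}(d)+\Lambda\sqrt{d/T}+C\Lambda\sqrt{T\log p}. \tag{3}$$

Moreover, for every $T$-step optimizer and every $s\ge0$, with probability at least $1-4e^{-s^2/2}$,

$$\ell(Gz)\ge\operatorname{Val}(d)-C\Lambda\sqrt{T\log p}-4\Lambda s. \tag{4}$$

A control changes the loss by at most $\Lambda\sqrt d$, and by exactly that much at best for a linear loss with $I=\{1\}$. This is the scale on which to read the errors. For $T\asymp\sqrt{d/\log p}$ they are $O(\Lambda(d\log p)^{1/4})$. When $T\to\infty$ and $T=o(d/\log p)$ they are $o(\Lambda\sqrt d)$, so the optimum is constant to leading order over that range of training lengths. If the task loss is not Lipschitz, the theorem still applies to the distance from its solution set.

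**Corollary 1 (Trained intrinsic dimension).** Let $D(\tau)$ be the infimum of the budgets of controls with $\mathbb E\,\ell(\rho(B_1+V_1))\le\tau$ for some $\rho\in I$. Under the hypotheses of Theorem 1, put $\epsilon=C\Lambda(\sqrt{d/T}+\sqrt{T\log p})$. If $d>D(\tau)$, some $T$-step optimizer has expected loss at most $\tau+\epsilon$. If $d<D(\tau)$, every $T$-step optimizer has expected loss at least $\tau-\epsilon$.

Constraint (1) lies between two familiar ones. Keeping only $\|V_1\|^2\le d$ gives the distance criterion that Gordon's inequality makes necessary for a solution to exist. Requiring $\int_0^1\|\dot V_t\|^2dt\le d$ is stronger than (1), by Cauchy–Schwarz. That energy is the cost in the variational formula of Boué & Dupuis (1998) for Gaussian integrals such as the Bayesian evidence.

What (1) adds to the distance criterion is predictability. When a fraction $1-t$ of the initialization's variance remains unrevealed, the final displacement must already be known to within $\sqrt{d(1-t)}$. A nearby solution is of no use if the direction to it depends too sensitively on the initialization.

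### 3.3 What ordinary training implies for the chart

Let $A:\mathbb R^p\to\mathbb R^p$ send an initialization to the weights returned by full-space training, with the data order fixed. Write $\Delta(x)=A(x)-x$.

**Theorem 2 (Transfer).** Let $2\le T<d\le p$. Suppose that $\Delta$ is locally Lipschitz and

$$\mathbb E\|\Delta(g)\|^2\le d,\qquad \mathbb E\|\nabla\Delta(g)\|_F^2\le d. \tag{5}$$

Put $\kappa^2=\mathbb E\|\nabla\Delta(g)\|_{\rm op}^2$. Some $T$-step optimizer outputs a unit latent $z$ that can be coupled with $g$ so that

$$\big(\mathbb E\|Gz-A(g)\|^2\big)^{1/2}\le\sqrt{d/T}+(3+5\kappa)\sqrt T. \tag{6}$$

The first quantity in (5) is the squared distance that training travels. The second counts the directions in which training alters its dependence on the initialization: it equals $k$ if $A$ overwrites $k$ coordinates with constants. Neither involves a chart.

The error (6) does not depend on $p$. If $\kappa=o(\sqrt d)$, it is $o(\sqrt d)$ for a suitable $T$. It bounds a distance between weights, so it controls all Lipschitz losses together, on training and test data alike.

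Let $A$ be the projection onto a closed convex cone. Then $-\Delta$ is the projection $\Pi$ onto the polar cone, whose Jacobian is symmetric with spectrum in $[0,1]$. Gaussian integration by parts gives

$$\mathbb E\|\nabla\Pi\|_F^2\le\mathbb E\operatorname{tr}\nabla\Pi=\mathbb E\langle g,\Pi g\rangle=\mathbb E\|\Pi g\|^2.$$

So (5) holds exactly from the statistical dimension of the polar cone onward, which is the existence threshold of Amelunxen et al. (2014). For coordinatewise maps, (5) corresponds to the contraction condition of Montanari & Zhou (2024).

### 3.4 An exactly solvable case

A *path host* has a fixed finite collection of generated tensors, of shapes $m\times1$, $m\times m$, $1\times m$ or $1\times1$, at a zero base point. Its scalar output is

$$f=\sum_\pi\beta_\pi\,m^{-k_\pi/2}\,W_{\pi,k_\pi+1}\cdots W_{\pi,1}. \tag{7}$$

Each path $\pi$ is either a single scalar or a product of distinct tensors with all inner dimensions $m$. Paths may share tensors, but no two use the same set. The coefficients $\beta_\pi\ne0$ are fixed, and some $k_\pi$ is positive. The integer $k_\pi$ is the path's functional order in the sense of Anonymous (2027).

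The mean squared gradient at latent scale $\sqrt t$ is

$$\varphi(t)=\mathbb E\|\nabla f(\sqrt t\,g)\|^2=\sum_\pi\beta_\pi^2(k_\pi+1)\,t^{k_\pi}. \tag{8}$$

Call $\bar k=\varphi'(1)/\varphi(1)$ the *mean order*. It is the log–log slope of the root-mean-square gradient norm against latent scale, taken at scale one.

If $\varphi(0)=0$, put $t_*=0$. Otherwise let $t_*$ minimize $\varphi(t)/t$ on $(0,1]$. Let $\psi$ equal $\varphi$ on $[t_*,1]$ and be linear on $[0,t_*]$, with $\psi(0)=0$. Then $\psi$ is convex and $\psi\le\varphi$.

**Theorem 3 (The value of an order).** Fix the paths and coefficients of a path host, and take $I=\{1\}$. Let $d,m,T\to\infty$ with $m/d\to\infty$ and $T\log m=o(d)$.

(a) *Trained optimum.* The supremum of $\mathbb Ef(Gz)/\sqrt d$ over $T$-step optimizers converges to

$$\int_0^1\sqrt{\psi'(t)}\,dt. \tag{9}$$

(b) *Linearization.* This limit is at most $\sqrt{\varphi(1)}$, with equality if and only if $\bar k\le1$.

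(c) *Separation.* For one path of order $k\ge2$ with $\beta=1$, the limit is $2\sqrt{k/(k+1)}$, whereas

$$\liminf\ \mathbb E\max_{\|z\|=1}f(Gz)/\sqrt d\ \ge\ c\sqrt{\log k}.$$

A linear output with the same gradient norm reaches $\sqrt{d\,\varphi(1)}$. Part (b) says exactly when that prediction is right. For a single path of order $k\ge1$, the budgets needed to raise the output to a large level $y$ are, to leading order:

| | Budget |
|---|---|
| Predicted by linearization | $y^2/(k+1)$ |
| Needed by the best few-step optimizer | $y^2(k+1)/(4k)$ |
| Sufficient for the chart to contain such a point ($k\ge2$) | $Cy^2/\log k$ |

Linearization thus underestimates the trained budget by the factor $(k+1)^2/(4k)$. An order-zero output of the same variance needs $y^2$, so at equal variance a positive order helps the best optimizer, by a factor between two and four. In this model, an optimizer that stalls at the origin can be replaced by one that does not, but no few-step optimizer closes the gap in (c).

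With $T=d$ products an optimizer can read all of $G$ and find the maximum. Part (c) therefore shows that the range $T=o(d/\log p)$, on which the optimum matches $\operatorname{Val}(d)$, cannot be extended by more than a logarithmic factor.

## 4 CONCLUSION

For a dense Gaussian chart, a bounded latent, a Lipschitz loss and $1\ll T\ll d/\log p$, trained intrinsic dimension is the squared Hölder norm of the cheapest adapted path from a random initialization to low loss, up to the tolerance in Corollary 1. This separates failures of one optimizer from failures of all of them. Ordinary training supplies an upper bound on the budget, and for wide path hosts the functional orders determine it. Structured charts, per-layer latents and longer training remain open.

## A PROOFS

We use two standard Gaussian bounds throughout. If $F$ is $L$-Lipschitz, then $\mathbb Ee^{\lambda(F(g)-\mathbb EF(g))}\le e^{\lambda^2L^2/2}$. An $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+s$ with probability at least $1-e^{-s^2/2}$.

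Given orthonormal $u_1,u_2,\dots$, let $P_j$ project onto the span of the first $j$, with $P_0=0$, and write $P_j^\perp$ for the complementary projection. When Gram–Schmidt meets a zero residual, it picks a new orthogonal unit vector by a fixed Borel rule. In Appendices A.1–A.4 we scale $\ell$ so that $\Lambda=1$.

### A.1 Choosing coefficients after the fact

A *play* of length $n\le p$ is a sequence $g_0,u_1,g_1,\dots,u_n,g_n$ in $\mathbb R^p$, with a filtration $(\mathcal H_j)_{j\ge-1}$, such that:

- $g_j$ is standard Gaussian, $\mathcal H_j$-measurable and independent of $\mathcal H_{j-1}$;
- the $u_j$ are orthonormal, and $u_j$ is $\mathcal H_{j-1}$-measurable.

A *schedule* is a pair $\sigma=(b,\alpha)\in\mathbb R^{n+1}\times\mathbb R^n$ with $\|b\|\le1$ and $\|\alpha\|\le\sqrt p$. Define

$$X(\sigma)=\sum_{j=0}^nb_jg_j+\sum_{j=1}^n\alpha_ju_j,\qquad w(\sigma)=\inf_{\text{plays}}\mathbb E\,\ell(X(\sigma)).$$

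The value $w$ fixes the schedule in advance. The next lemma shows that choosing it after the play gains little.

**Lemma 1 (Selection).** Let $n\ge1$ and $p\ge2$. The function $w$ is continuous, and $w(\sigma)$ is attained by a play in which each $u_j$ is a Borel function of $g_0,\dots,g_{j-1}$. For every play and $s\ge0$, the variable $Z=\sup_\sigma\,[w(\sigma)-\ell(X(\sigma))]$ satisfies

$$\Pr\big(Z>C\sqrt{n\log p}+2s\big)\le2e^{-s^2/2}.$$

*Proof.* Fix $\sigma$. Put $\Phi_n(x;u_1,\dots,u_n)=\ell(x)$ and, for $j=n,\dots,1$,

$$\Phi_{j-1}(x;u_{<j})=\min_{\|u\|=1,\ u\perp u_{<j}}\mathbb E\,\Phi_j(x+\alpha_ju+b_jg;\,u_{<j},u).$$

The constraint set is nonempty, compact and continuous in $u_{<j}$. By induction and the maximum theorem, each $\Phi_j$ is continuous and 1-Lipschitz in $x$, and the minimum has a Borel selector.

Along any play, let $X_j$ be the part of $X(\sigma)$ with indices at most $j$. Put $Y_j=\Phi_j(X_j;u_{\le j})$ and $Y_{-1}=\mathbb E\,\Phi_0(b_0g)$. Given $\mathcal H_{j-1}$, the variable $Y_j$ is a $|b_j|$-Lipschitz function of $g_j$ with mean at least $Y_{j-1}$. Equality holds for the play that follows the selector. Hence $w(\sigma)=Y_{-1}$, and that play attains it.

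Applying Gaussian concentration conditionally at each step gives, for $\lambda\ge0$,

$$\mathbb Ee^{-\lambda(Y_n-Y_{-1})}\le e^{\lambda^2\|b\|^2/2}.$$

So $\Pr\big(w(\sigma)-\ell(X(\sigma))>r\big)\le e^{-r^2/2}$ for $r\ge0$.

Take $p^{-1/2}$-nets of the two balls that contain $b$ and $\alpha$. Their product has at most $(3p)^{2n}$ points. With probability at least $1-e^{-s^2/2}$, every net point has

$$w(\sigma)-\ell(X(\sigma))\le2\sqrt{n\log 3p}+s.$$

For any two schedules, $|w(\sigma)-w(\sigma')|\le\sqrt p\,\|b-b'\|+\|\alpha-\alpha'\|$. This proves continuity, and shows that moving to a nearest net point changes $w$ by at most $2$. The same move changes $\ell(X)$ by at most $1+p^{-1/2}\|[g_0,\dots,g_n]\|_{\rm op}$. This is at most $4+s$ with probability at least $1-e^{-s^2/2}$. ∎

### A.2 What adaptive products reveal

Suppose a procedure asks for $Gv_0,G^\top u_1,Gv_1,\dots,G^\top u_n,Gv_n$, where $1\le n<d\le p$, the $u_j$ are orthonormal and the $v_j$ are orthonormal. Let $Q_j$ project onto the span of $v_0,\dots,v_j$. Using fresh standard Gaussian vectors $\tilde g_j,\tilde h_j$, define

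$$h_j=Q_{j-1}^\perp G^\top u_j+Q_{j-1}\tilde h_j,\qquad g_j=P_j^\perp Gv_j+P_j\tilde g_j. \tag{10}$$

**Lemma 2 (Triangular form).** Each of $g_0,h_1,g_1,\dots,h_n,g_n$ is standard Gaussian and independent of everything before it, including the query that produces it. Moreover,

$$Gv_j=g_j+\sum_{i=1}^nR_{ij}u_i\qquad(0\le j\le n), \tag{11}$$

where $R_{ij}=0$ for $i>j$, and $\|R\|_{\rm op}\le\sqrt d+4\sqrt n+2s$ with probability at least $1-2e^{-s^2/2}$.

*Proof.* At any moment, let $P$ and $Q$ project onto the backward and forward queries answered so far. We claim that, given the history, $P^\perp GQ^\perp$ is a standard Gaussian matrix between the two complementary subspaces. This is true at the start. The next query is determined by the history and lies in the corresponding complement. In suitable orthonormal bases, its answer reveals one row or one column of that matrix, and the remaining entries stay independent standard Gaussians. This proves the claim by induction. The fresh vectors in (10) supply the missing coordinates, which gives the first assertion.

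For $i\le j$ we have $Q_{i-1}v_j=0$, so $\langle u_i,Gv_j\rangle=\langle h_i,v_j\rangle$. Also $P_j^\perp Gv_j=P_j^\perp g_j$. Hence (11) holds with

$$R_{ij}=\langle h_i,v_j\rangle-\langle u_i,g_j\rangle\qquad(i\le j).$$

Put $H=[h_1,\dots,h_n]$ and $S=[v_0,\dots,v_n]$. Then $R=H^\top S-\Gamma$, where

$$\Gamma_{ij}=\begin{cases}\langle u_i,g_j\rangle,&i\le j,\\ \langle h_i,v_j\rangle,&i>j.\end{cases}$$

The entries of $\Gamma$ that involve a given $g_j$ or $h_i$ are its coordinates along orthonormal vectors chosen before it was drawn. So $\Gamma$ is an $n\times(n+1)$ standard Gaussian matrix. The matrix $H$ is $d\times n$ standard Gaussian, and $\|R\|_{\rm op}\le\|H\|_{\rm op}+\|\Gamma\|_{\rm op}$. ∎

### A.3 Realizing a control in the chart

Fix $2\le N<d\le p$ and put $t_k=k/N$. Call $\alpha\in\mathbb R^N$ *admissible* if

$$\sum_{j\ge k}\alpha_j^2\le d\,(1-t_{k-1})\qquad(1\le k\le N). \tag{12}$$

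**Lemma 3 (Realization).** Let $\alpha$ be deterministic and admissible. Let $u_1,\dots,u_N$ be orthonormal, with $u_k$ a Borel function of $B_{t_1},\dots,B_{t_k}$. Some $N$-step optimizer produces a unit vector $z$ and a Brownian motion $B$ such that

$$\Big\|Gz-B_1-\sum_k\alpha_ku_k\Big\|_{L^2}\le\sqrt{d/N}+3\sqrt N.$$

*Proof.* Changing signs of the $u_k$, assume $\alpha_k\ge0$. Define $\alpha'_k\ge0$ by

$$\sum_{j\ge k}\alpha_j'^2=\Big(\sum_{j\ge k}\alpha_j^2-d/N\Big)_+.$$

Then $\alpha_k'\le\alpha_k$, so $\|\alpha-\alpha'\|^2\le\sum_k(\alpha_k^2-\alpha_k'^2)\le d/N$. Also $\sum_{j\ge k}\alpha_j'^2\le d(1-t_k)$, and in particular $\alpha'_N=0$.

Put $b_k=\alpha'_k/\sqrt d$ for $1\le k<N$, and choose $b_0\ge0$ so that $\sum_{k<N}b_k^2=1$. The times $s_k=\sum_{j\le k}b_j^2$ satisfy

$$s_{k-1}\ge t_k\qquad(1\le k\le N). \tag{13}$$

The optimizer fixes a unit vector $v_0$ and asks for $g_0=Gv_0$. It sets $B_{s_0}=b_0g_0$ and fills in $[0,s_0]$ with an independent Brownian bridge. For $k=1,\dots,N-1$ it then proceeds as follows.

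1. It computes $u_k$, which is possible by (13), and asks for $G^\top u_k$.
2. It sets $\chi_k=\|Q_{k-1}^\perp G^\top u_k\|$ and $v_k=Q_{k-1}^\perp G^\top u_k/\chi_k$.
3. It asks for $Gv_k$ and forms $g_k$ by (10).
4. It sets $B_{s_k}=B_{s_{k-1}}+b_kg_k$ and fills in the interval with an independent bridge.

It outputs the unit vector $z=\sum_{k<N}b_kv_k$. By Lemma 2, $B$ is a Brownian motion and $\chi_k^2$ is chi-squared with $d-k$ degrees of freedom.

For $i<k$, the vector $G^\top u_i$ lies in the span of $v_0,\dots,v_i$, so $\langle u_i,Gv_k\rangle=0$. Also $\langle u_k,Gv_k\rangle=\chi_k$. Therefore $Gv_k=g_k-P_kg_k+\chi_ku_k$, and

$$Gz-B_1-\sum_k\alpha_k'u_k=\sum_{k=1}^{N-1}b_k(\chi_k-\sqrt d)\,u_k-\sum_{k=1}^{N-1}b_kP_kg_k.$$

The first sum has orthogonal terms, and

$$\mathbb E(\chi_k-\sqrt d)^2\le\mathbb E(\chi_k^2-d)^2/d\le(2d+k^2)/d\le N+2.$$

The second is a sum of martingale differences with $\mathbb E\|P_kg_k\|^2=k$. The total $L^2$ norm is at most $\sqrt{N+2}+\sqrt N\le3\sqrt N$. Replacing $\alpha'$ by $\alpha$ adds at most $\sqrt{d/N}$. ∎

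### A.4 Proof of Theorem 1

**Triangular matrices give controls.** Fix $\rho\in I$, a unit vector $b\in\mathbb R^{n+1}$, and a deterministic matrix $R$ with $R_{ij}=0$ for $i>j$ and $\|R\|_{\rm op}\le\sqrt d$. We claim that

$$w(\rho b,\rho Rb)\ge\operatorname{Val}(d). \tag{14}$$

Put $s_{-1}=0$ and $s_j=\sum_{i\le j}b_i^2$. Given a Brownian motion, set $g_j=(B_{s_j}-B_{s_{j-1}})/b_j$ when $b_j\ne0$. When $b_j=0$, let $g_j$ be an independent Gaussian vector included in $\mathcal F_0$. Choose the $u_j$ by the optimal Borel rule of Lemma 1 for the schedule $(\rho b,\rho Rb)$. Then $u_j$ is $\mathcal F_{s_{j-1}}$-measurable.

Let $\lambda_j(t)\in[0,1]$ be the fraction of $[s_{j-1},s_j]$ elapsed at time $t$, taken to be zero if $b_j=0$. Define

$$V_t=\sum_j\lambda_j(t)\,b_j\sum_{i\le j}R_{ij}u_i.$$

This process is adapted, because $\lambda_j(t)>0$ only when $t>s_{j-1}$. For $s<t$, orthonormality of the $u_i$ gives

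$$\|V_t-V_s\|^2\le d\sum_jb_j^2\big(\lambda_j(t)-\lambda_j(s)\big)^2\le d\sum_jb_j^2\big(\lambda_j(t)-\lambda_j(s)\big)=d\,(t-s).$$

Finally $\rho(B_1+V_1)=X(\rho b,\rho Rb)$, which proves (14).

**Lower bound.** Take any $T$-step optimizer and add a final forward query at its output. Orthonormalize the forward queries as they arise, and likewise the backward queries. The new answers determine the old ones by linearity. We are then in the setting of Lemma 2 with $n=T$.

Let $\mathcal H_{j-1}$ be the history just before $Gv_j$ is answered, and $\mathcal H_n$ the entire history. The $g_j$ and $u_j$ form a play. The output is $z=\rho\sum_jb_jv_j$, with a random $\rho\in I$ and a random unit vector $b$.

Let $R'=\lambda R$, where $\lambda\le1$ is the largest scalar for which $\|R'\|_{\rm op}\le\sqrt d$. Put $\sigma=(\rho b,\rho R'b)$. By (11),

$$\|Gz-X(\sigma)\|\le(\|R\|_{\rm op}-\sqrt d)_+.$$

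Inequality (14) applies to every value that $\sigma$ can take. Hence

$$\ell(Gz)\ge\operatorname{Val}(d)-Z-(\|R\|_{\rm op}-\sqrt d)_+.$$

Lemmas 1 and 2 now give (4). Integrating the tail gives the left side of (3).

**Upper bound.** Fix $\rho\in I$ and a control $V$ of budget at most $d$. Take $N=T$ and apply Gram–Schmidt to $V_{t_1},\dots,V_{t_N}$, obtaining $u_1,\dots,u_N$. Write $V_1=\sum_k\alpha_ku_k$. The vector $V_{t_{k-1}}$ lies in the span of $u_1,\dots,u_{k-1}$, so

$$\sum_{j\ge k}\alpha_j^2\le\|V_1-V_{t_{k-1}}\|^2\le d\,(1-t_{k-1}).$$

Thus $\alpha$ is admissible. It is random and may depend on the entire path, so we use Lemma 1 to replace it by a deterministic vector.

For $0\le j<N$, put $g_j=\sqrt N(B_{t_{j+1}}-B_{t_j})$, $b_j=N^{-1/2}$ and $\mathcal H_j=\mathcal F_{t_{j+1}}$, with $\mathcal H_{-1}=\mathcal F_0$. Append an independent $g_N$ with $b_N=0$. This is a play, and $\rho(B_1+V_1)=X(\rho b,\rho\alpha)$.

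Let $\alpha^*$ minimize $w(\rho b,\rho\,\cdot)$ over the compact set of admissible vectors. Almost surely,

$$w(\rho b,\rho\alpha^*)\le w(\rho b,\rho\alpha)\le\ell\big(\rho(B_1+V_1)\big)+Z.$$

Take expectations, using $\mathbb EZ\le C\sqrt{T\log p}$. Now apply Lemma 3 to $\alpha^*$ and the optimal Borel play for $(\rho b,\rho\alpha^*)$, and multiply the resulting latent by $\rho$. Its expected loss is at most

$$w(\rho b,\rho\alpha^*)+\sqrt{d/T}+3\sqrt T\le\mathbb E\,\ell\big(\rho(B_1+V_1)\big)+\sqrt{d/T}+C\sqrt{T\log p}.$$

Taking the infimum over $\rho$ and $V$ proves the right side of (3).

For Corollary 1, if $d>D(\tau)$, apply this construction to a control of budget at most $d$ and expected loss at most $\tau$. If $d<D(\tau)$, then $\operatorname{Val}(d)\ge\tau$ and the lower bound applies. ∎

### A.5 Proof of Theorem 2

Let $F:\mathbb R^p\to\mathbb R^p$ be locally Lipschitz, with $F$ and $\nabla F$ square integrable under the Gaussian measure. Put $\kappa^2=\mathbb E\|\nabla F(g)\|_{\rm op}^2$. In the natural filtration of $B$, with $t_k=k/N$ and $N\le p$, define

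$$M_t=\mathbb E[F(B_1)\mid\mathcal F_t],\qquad\xi_1=M_{t_1},\qquad\xi_k=M_{t_k}-M_{t_{k-1}}\quad(k\ge2).$$

Let $u_1,\dots,u_N$ be the Gram–Schmidt vectors of $\xi_1,\dots,\xi_N$. Each $u_k$ is a Borel function of $B_{t_1},\dots,B_{t_k}$.

**Lemma 4 (Martingale directions).** For every $t$ and $k$,

$$\mathbb E\|M_1-M_t\|^2\le(1-t)\,\mathbb E\|\nabla F(g)\|_F^2,\qquad\mathbb E\|P_{k-1}\xi_k\|^2\le\kappa^2,\qquad\operatorname{Var}\|\xi_k\|\le4\kappa^2.$$

*Proof.* The Clark–Ocone formula gives $dM_t=J_t\,dB_t$ with $J_t=\mathbb E[\nabla F(B_1)\mid\mathcal F_t]$. Itô's isometry and Jensen's inequality prove the first bound. For $i<k$ the vector $u_i$ is $\mathcal F_{t_{k-1}}$-measurable, so they also give $\mathbb E\langle u_i,\xi_k\rangle^2\le\kappa^2/N$. Summing over $i$ proves the second.

For the third, write $B_{t_{k-1}}=\sqrt{t_{k-1}}\,g'$ and $B_{t_k}=B_{t_{k-1}}+g''/\sqrt N$. As a function of the standard Gaussian pair $(g',g'')$, the vector $\xi_k$ has Jacobian of operator norm at most $\|J_{t_k}\|_{\rm op}+\|J_{t_{k-1}}\|_{\rm op}$. Apply the Gaussian Poincaré inequality, $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$, to $h=\|\xi_k\|$. ∎

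Take $F=\Delta$, $N=T$ and $\alpha_k=\mathbb E\|\xi_k\|$. The $\xi_k$ are orthogonal in $L^2$ and sum to $\Delta(B_1)$. So $\sum_j\alpha_j^2\le\mathbb E\|\Delta(g)\|^2\le d$. For $k\ge2$, Lemma 4 gives

$$\sum_{j\ge k}\alpha_j^2\le\mathbb E\|M_1-M_{t_{k-1}}\|^2\le d\,(1-t_{k-1}).$$

Hence $\alpha$ is admissible. Next,

$$\Delta(B_1)-\sum_k\alpha_ku_k=\sum_kP_{k-1}\xi_k+\sum_k\big(\|P_{k-1}^\perp\xi_k\|-\alpha_k\big)u_k.$$

The first sum consists of martingale differences, each of $L^2$ norm at most $\kappa$. The second has orthogonal terms, each of $L^2$ norm at most $\kappa+2\kappa$. The total is at most $4\kappa\sqrt T$. Lemma 3 now gives (6), with $g=B_1$. ∎

### A.6 Proof of Theorem 3

In parts (a) and (b), constants may depend on the paths and coefficients. We have $d\le p$ eventually, and $\log p=O(\log m)$.

Each normalized path in (7) has variance one and is multilinear of degree $k_\pi+1$. The inner product of the gradients of two different paths is odd in any tensor that belongs to only one of them, so it has mean zero. This proves (8). Since $f$ is affine in each coordinate, $M_t=\nabla f(B_t)$ is a martingale, and $\mathbb E\|M_t\|^2=\varphi(t)$.

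**Reduction to a linear problem.** Let $K$ be the convex set on which every non-scalar tensor has operator norm at most $4\sqrt m$. Differentiating (7) gives

$$\|\nabla f\|\le C,\qquad\|\nabla^2f\|_{\rm op}\le C/\sqrt m\qquad\text{on }K.$$

Let $\Pi_K$ be the projection onto $K$. Then $\ell=-f\circ\Pi_K$ is $C$-Lipschitz.

For a generated matrix $W(z)$, the quantity $\max_{\|z\|=1}\|W(z)\|_{\rm op}$ is the spectral norm of a Gaussian three-way tensor. By the Sudakov–Fernique inequality its mean is at most $2\sqrt m+\sqrt d$. By concentration, all unit latents map into $K$ except with probability $Ce^{-cm}$. Likewise, all non-scalar tensors of $B_1$ have norm at most $3\sqrt m$ except with that probability.

The relevant moments of $f$ and its derivatives are polynomial in $m$, so the exceptional events contribute exponentially little to expectations. We obtain three facts.

- Uniformly over optimizers, $\mathbb Ef(Gz)=-\mathbb E\,\ell(Gz)+o(1)$.
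- $\mathbb E\|\nabla^2f(g)\|_{\rm op}^2=O(1/m)$.
- By Taylor's theorem, $\mathbb Ef(B_1)=0$ and $d/\sqrt m=o(\sqrt d)$, uniformly over random vectors $Y$ with $\|Y\|\le\sqrt d$,

$$-\mathbb E\,\ell(B_1+Y)=\mathbb E\langle M_1,Y\rangle+o(\sqrt d). \tag{15}$$

**(a) No optimizer does better.** Let $V$ have budget at most $d$. Take a partition $0=\tau_0<\dots<\tau_n=1$, with $\tau_1=t_*$ if $t_*>0$, and put $\delta_k=\tau_k-\tau_{k-1}$.

Let $x_k$ and $y_k$ be the mean squared increments over this partition of the martingales $M_t$ and $\mathbb E[V_1\mid\mathcal F_t]$. In both cases, count the whole value at $\tau_1$ as the first increment. Then $x_k=\psi(\tau_k)-\psi(\tau_{k-1})>0$. Conditional expectation minimizes mean square error, so

$$\sum_{j\ge k}y_j\le\mathbb E\|V_1-V_{\tau_{k-1}}\|^2\le d\,(1-\tau_{k-1}).$$

The numbers $r_k=\sqrt{x_k/\delta_k}$ are nondecreasing, because $\psi$ is convex. Summation by parts therefore gives $\sum_kr_ky_k\le d\sum_kr_k\delta_k$. By orthogonality of martingale increments and Cauchy–Schwarz,

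$$\mathbb E\langle M_1,V_1\rangle\le\sum_k\sqrt{x_ky_k}\le\Big(\sum_k\frac{x_k}{r_k}\Big)^{1/2}\Big(\sum_kr_ky_k\Big)^{1/2}\le\sqrt d\,\sum_k\sqrt{x_k\delta_k}.$$

Refining the partition on $[t_*,1]$ makes the last sum converge to (9). Equation (15) and the lower bound of Theorem 1 show that no optimizer exceeds this limit.

**(a) The limit is attained.** Fix $N$ and use the construction of Appendix A.5 with $F=\nabla f$, so that $\kappa=O(m^{-1/2})$. Let $\mu$ be the measure on $[0,1]$ with $\mu([0,t])=\varphi(t)$. Then $x_k=\mathbb E\|\xi_k\|^2$ is the $\mu$-mass of the $k$-th grid interval, the first one including zero. Set

$$\alpha_k=\sqrt{d\,x_k/\psi'(t_k)}.$$

The function $\psi$ has constant slope on $[0,t_*]$, lies below $\varphi$, and equals $\varphi$ afterwards. Hence

$$\int_{[0,1]}\frac{d\mu}{\psi'}=1,\qquad\int_{(t,1]}\frac{d\mu}{\psi'}\le1-t.$$

Since $\psi'$ is nondecreasing, $\alpha$ is admissible. By the martingale property and Lemma 4,

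$$\mathbb E\langle M_1,u_k\rangle=\mathbb E\langle M_{t_k},u_k\rangle=\mathbb E\|P_{k-1}^\perp\xi_k\|\ge\sqrt{x_k}-3\kappa.$$

Eventually $N\le T$. Lemma 3 and (15) then give optimizers with

$$\liminf\ \frac{\mathbb Ef(Gz)}{\sqrt d}\ \ge\ \sum_{k=1}^N\frac{x_k}{\sqrt{\psi'(t_k)}}-\frac C{\sqrt N}.$$

Let $N\to\infty$. By Fatou's lemma, the lower limit of the right side is at least

$$\int\frac{d\mu}{\sqrt{\psi'}}=\sqrt{t_*\varphi(t_*)}+\int_{t_*}^1\sqrt{\varphi'(t)}\,dt=\int_0^1\sqrt{\psi'(t)}\,dt.$$

**(b)** Cauchy–Schwarz gives $\int_0^1\sqrt{\psi'}\le\sqrt{\psi(1)}=\sqrt{\varphi(1)}$, with equality exactly when $\psi$ is linear. That holds exactly when $\varphi(t)-t\varphi(1)\ge0$ on $[0,1]$. This function is convex and vanishes at $1$. It is therefore nonnegative exactly when its derivative at $1$ is nonpositive, that is, when $\bar k\le1$.

**(c)** Here $\psi(t)=(k+1)t^k$, and (9) equals $2\sqrt{k/(k+1)}$.

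Put $q=k+1\ge3$. Take a maximal set $\mathcal N$ of unit latents with $|\langle z,z'\rangle|\le1-1/q$ for distinct members. The caps of angle $\vartheta=\arccos(1-1/q)$ about the points of $\pm\mathcal N$ cover the sphere. Each has measure at most $\sin^{d-1}\vartheta\le(2/q)^{(d-1)/2}$. Hence $|\mathcal N|\ge\frac12(q/2)^{(d-1)/2}$, and a volume bound gives $\log|\mathcal N|=O(d)$ for fixed $q$.

Define $a_0(z)=1$ and $a_j(z)=W_j(z)a_{j-1}(z)/\sqrt m$ for $j\le k$, so that $f(Gz)=W_q(z)a_k(z)$. Given the earlier layers, $\langle a_j(z),a_j(z')\rangle$ is an average of $m$ independent products of jointly Gaussian variables, with mean $\langle z,z'\rangle\langle a_{j-1}(z),a_{j-1}(z')\rangle$. Since $m/d\to\infty$, Bernstein's inequality and a union bound show that

$$\langle a_k(z),a_k(z')\rangle=\langle z,z'\rangle^k+o(1)$$

for all $z,z'\in\mathcal N$ simultaneously, with probability tending to one.

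Condition on the first $k$ layers and on this event. Then $(f(Gz))_{z\in\mathcal N}$ is a centred Gaussian family with covariance $\langle z,z'\rangle^q+o(1)$. Distinct members have squared $L^2$ distance at least $2(1-e^{-1})-o(1)>1$. Sudakov's inequality bounds the expected maximum of such a family below by $c\sqrt{\log|\mathcal N|}$, with $c$ universal. Off the event, the conditional expected maximum is nonnegative. Since $\log(q/2)\ge\frac12\log k$, the claim follows. ∎
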